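# TESTING OPTIMALITY OF STEP CONTROLS IN FRONT-TRACKING IS coNP-HARD FOR A FIXED NON-CONVEX FLUX

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a scalar conservation law with piecewise linear flux and piecewise constant initial data. The values on $n$ consecutive cells are controlled, the other values are prescribed, and the terminal state has to track a step function in $L^2$. We give one explicit non-convex flux, one initial state and one terminal time for which deciding stationarity, or local optimality, for a given $n$ and a given target is coNP-complete. In this example, every set of directions that detects descent for all targets has exponential size in $n$. For convex fluxes, under a non-degeneracy condition that the example also satisfies, $n(n+1)$ directions suffice, this number is sharp, and stationarity can be decided in polynomial time.

**Mathematics Subject Classification.** 35L65, 49K20, 68Q17.

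**Keywords and phrases.** Sensitivity calculus, front-tracking, descent directions, computational complexity.

## 1. INTRODUCTION

Objective functions that depend on solutions of conservation laws often have only one-sided derivatives. A descent method must then find a direction with negative derivative, or establish that there is none. We study how expensive this step is.

Our starting point is the calculus of Gugat, Herty, Klar and Leugering [7] for piecewise linear, possibly non-convex, fluxes. They treat Riemann data. If the solution has at least two fronts, the first-order term of their expansion is a sum of one contribution from each control. Four one-sided partial derivatives therefore decide stationarity, and they come almost for free with Front-Tracking. The authors expect no new difficulty for piecewise constant controls [7, Sect. 10].

We show that the cheap optimality test does not extend to such controls when the target is also piecewise constant. In our example the controlled cells form a uniform grid, the number of fronts is proportional to the number of cells, and each directional derivative is easy to evaluate. Nevertheless, deciding whether one of these derivatives is negative is NP-complete. The reason is that for a non-convex flux a collision can emit several fronts, so there can be more shock positions than controls. We use the linear relations between these positions to carry out arithmetic. For a convex flux fronts never split, and we determine the exact worst-case number of test directions in the non-degenerate case.

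The propagation of shock shifts through interactions goes back to Bressan and Marson [2]. For smooth convex fluxes, derivatives with respect to the data were obtained by Bouchut and James [1] and by Ulbrich [13]. Castro, Palacios and Zuazua [4] built a descent method on shock shifts. Bressan and Nguyen [3] showed that optimal solutions can have degenerate shock patterns in a stable way. These works do not estimate the cost of testing optimality, and we know of no earlier lower bound for it.

For general objective functions, hardness of local optimality is due to Murty and Kabadi [9]. The piecewise linear case was treated by Nesterov [10] and, in the strong sense, by Tian and So [12]. The idea of encoding a knapsack equation in the descent directions of a piecewise linear function is Nesterov's. In those papers the function can be written down freely. Here it has to be produced by one fixed equation in one space dimension, in which each control influences only a bounded number of fronts.

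Section 2 collects the facts on Front-Tracking that we use, and Section 3 states the results. In Section 4 we solve the Cauchy problem for our example. Section 5 expresses the objective through the shifts of the fronts, and Section 6 computes these shifts. Section 7 contains the combinatorial part. The two theorems are proved in Sections 8 and 9. Section 10 gives two examples, the first of which proves sharpness in the convex case, and Section 11 is a summary.

## 2. CAUCHY PROBLEM

We consider
$$y_t+f(y)_x=0,\qquad y(x,0)=u_0(x).\tag{1}$$
The flux $f$ is continuous and piecewise linear with finitely many *breakpoints*, that is, points where its slope changes. The datum $u_0$ is a *step function*: it has finitely many values, and finitely many jumps in each bounded interval. We use the following result of Dafermos [5]; see also [8, Chap. 2].

**Lemma 2.1.** *For $v<v'$, the entropy solution of the Riemann problem with left state $v$ and right state $v'$ has one front for each edge of the lower convex envelope of $f$ on $[v,v']$. The speed of the front is the slope of the edge. For $v>v'$ the same holds with the upper concave envelope on $[v',v]$. Solving a Riemann problem at each jump of $u_0$ and at each collision gives the exact entropy solution of (1). It has finitely many fronts in every bounded set.*

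We write $v|v'$ for a front and $v|v'|v''$ for two adjacent fronts. There is a continuous potential $U$ with $U_x=y$ and $U_t=-f(y)$, and it is affine on each region between fronts.

The *shift* of a front under a perturbation is its displacement in $x$. If a collision point moves by $(\Delta x,\Delta t)$, then a front through this point with unchanged speed $s$ has the shift
$$\Delta x-s\,\Delta t .\tag{2}$$
For such fronts the shift is thus an affine function of the speed.

## 3. MAIN RESULT: THE COST OF THE OPTIMALITY TEST

Let $K_1,\dots,K_n$ be consecutive bounded maximal intervals on which $u_0$ is constant. For $\delta\in\mathbb R^n$, let $y^\delta$ solve (1) with the datum $u_0+\sum_j\delta_j\chi_{K_j}$. Let $T>0$ and $x_1<x_2$. We call these data a *configuration*. A *target* is a step function $\bar y$ on $[x_1,x_2]$, and the objective is
$$h(\delta)=\frac12\int_{x_1}^{x_2}\big(y^\delta(x,T)-\bar y(x)\big)^2\,dx .$$
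It is a finite sum of objectives of the type used in [7, Sect. 9]. Put $h'(0;d)=\lim_{\tau\downarrow0}(h(\tau d)-h(0))/\tau$. We call $u_0$ *stationary* if $h'(0;d)\ge0$ for all $d$, and a *local minimizer* if $h$ has a local minimum at $0$.

**Definition 3.1.** A finite set $\mathcal D\subset\mathbb R^n$ is a *test set* for a configuration if, for every target, the inequalities $h'(0;d)\ge0$ for $d\in\mathcal D$ imply that $u_0$ is stationary.

An expansion that separates the controls, as in [7, Thm. 3.2], gives the test set $\{\pm e_1,\dots,\pm e_n\}$.

**Definition 3.2.** A configuration is *regular* if the following hold for $\delta=0$.

- (R1) The values of $u_0$ on $K_1,\dots,K_n$ are not breakpoints.
- (R2) At time $T$ there is no collision, and there is no front at $x_1$ or $x_2$.
- (R3) Whenever three or more fronts collide before time $T$, a breakpoint lies strictly between the two outer states.

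Let $f_*$ be the odd piecewise linear function with the following nodes and with slope $5$ for $u\ge305$.

| $u$ | 0 | 3 | 8 | 10 | 11 | 15 | 55 | 75 | 115 | 305 |
|---|---|---|---|---|---|---|---|---|---|---|
| $f_*(u)$ | 0 | 0 | 29 | 43 | 56 | 60 | −60 | 0 | −320 | −890 |

For $i\ge1$ put $\varepsilon_i=(-1)^{i-1}$ and $X_i=24(i-1)$. Define
$$u_*(x)=\begin{cases}-495,&x<-105,\\ -1095,&-105<x<-65,\\ -75,&-65<x<0,\\ 175\,\varepsilon_i,&X_i<x<X_i+12,\\ 100\,\varepsilon_i,&X_i+12<x<X_i+24.\end{cases}$$
For $N\ge2$, let $\mathcal C_N$ be the configuration with flux $f_*$, datum $u_*$, and
$$n=2N,\qquad K_j=(12(j-1),12j),\qquad T=24,\qquad [x_1,x_2]=[-12,24N].$$

**Theorem 3.3.** *The configuration $\mathcal C_N$ is regular. For every target, $h'(0;d)$ exists for all $d$, and $u_*$ is stationary if and only if it is a local minimizer. Moreover:*

*(i) The smallest test set has at least $3^{n/2-1}$ and at most $4^{n+1}$ elements.*

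*(ii) Given $N$ in unary and a target with rational values and jump points, deciding whether $u_*$ is stationary is coNP-complete.*

*(iii) The problem remains coNP-hard for targets with the following three properties. Their values lie in a fixed finite set. Their jump points lie in $\frac1{20}\mathbb Z$. Finally, $h'(0;d)>0$ for every $d\ne0$ with $d_{2i-1}=d_{2i}=0$ for some $i$.*

**Theorem 3.4.** *Let $f$ be convex and let the configuration be regular. Then $h'(0;d)$ exists for all targets and all $d$, and there is a test set with at most $n(n+1)$ elements. For every $n$, some such configuration has no smaller test set. If all data are rational and $u_0$ has finitely many jumps, stationarity can be decided in polynomial time.*

**Remark 3.5.** For the targets in (iii), $h'(0;\pm e_j)>0$ for all $j$, whether or not $u_*$ is optimal. Part (i) needs no assumption from complexity theory. Since $|f_*'|\le13$, replacing $u_*$ by a constant for $x>x_2+13T$ does not change $h$, so finitely many jumps suffice.

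The lower bounds concern exact optimality, and they use targets that jump at the fronts of the terminal state. They do not cover continuous targets or approximate stationarity.

## 4. FRONT-TRACKING FOR THE FLUX $f_*$

We first compute the solution for $\delta=0$. Besides the nodes we need
$$f_*(100)=-200,\quad f_*(175)=-500,\quad f_*(495)=60,\quad f_*(1095)=3060.$$
Each Riemann solution below follows from Lemma 2.1 by comparing the nodes of $f_*$ with the polygonal line through the listed states.

Since $f_*$ is odd, it suffices to describe one pair of cells. For the $i$-th pair, add $X_i$ to the positions and multiply the states by $\varepsilon_i$.

At $x=0$ the front $-75|175$ starts with speed $-2$. At $x=12$ the front $175|100$ starts with speed $-4$. At $x=24$ the fronts $100|75|{-175}$ start with speeds $-8$ and $-2$; the second of these is the first front of the next pair. The collisions are as follows.

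| Point | $(x,t)$ | Incoming states | Outgoing states | Outgoing speeds |
|---|---|---|---|---|
| $M_i$ | $(0,3)$ | $175,\ 100,\ 75$ | $175,\ 75$ | $-5$ |
| $P_i$ | $(-10,5)$ | $-75,\ 175,\ 75$ | $-75,\ -15,\ 55,\ 75$ | $-1,\ 0,\ 3$ |
| $Q_i$ | $(8,11)$ | $55,\ 75,\ 15$ | $55,\ 15$ | $-3$ |
| $R_i$ | $(-10,17)$ | $-15,\ 55,\ 15$ | $-15,\ -11,\ 3,\ 15$ | $1,\ 4,\ 5$ |
| $S_i$ | $(20,23)$ | $3,\ 15,\ 11$ | $3,\ 8,\ 10,\ 11$ | $29/5,\ 7,\ 13$ |

At $Q_i$ the right front of $P_i$ meets the left front of $P_{i+1}$. At $R_i$ the middle front of $P_i$ meets the front from $Q_i$. At $S_i$ the right front of $R_i$ meets the left front of $R_{i+1}$. The next collisions occur at $t=25$.

The left fronts of $P_1$ and $R_1$ have no partner in this pattern. They interact with the front $-495|{-1095}$, which starts at $x=-105$ with speed $5$, and with the front $-1095|{-75}$, which starts at $x=-65$ with speed $3$.

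| Point | $(x,t)$ | Incoming states | Outgoing states | Outgoing speeds |
|---|---|---|---|---|
| $V$ | $(-20,15)$ | $-1095,\ -75,\ -15$ | $-1095,\ -15$ | $25/9$ |
| $Z$ | $(-7.5,\,19.5)$ | $-495,\ -1095,\ -15,\ -11$ | $-495,\ -15,\ -11$ | $0,\ 1$ |

Between the listed times the fronts keep their order, so there are no other collisions up to time $T$. At that time $[x_1,x_2]$ contains $4N-1$ fronts:

- the two fronts from $Z$, at $-7.5$ and $-3$;
- the middle front from $R_i$, at $X_i+18$, for $1\le i\le N$;
- the three fronts from $S_i$, at $X_i+25.8$, $X_i+27$ and $X_i+33$, for $1\le i<N$.

The only collision of more than two fronts is $Z$, and the breakpoint $-15$ lies between its outer states. Hence $\mathcal C_N$ is regular.

## 5. EXPANSION OF THE OBJECTIVE FUNCTION

Consider any configuration that satisfies (R2). Let $z_1<\dots<z_m$ be the fronts of $y(\cdot,T)$ in $(x_1,x_2)$, with left and right states $v_k^-$ and $v_k^+$. Put $z_0=x_1$ and $z_{m+1}=x_2$.

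**Lemma 5.1.** *Suppose that for small $\delta$ the profile $y^\delta(\cdot,T)$ on $[x_1,x_2]$ is obtained by moving each $z_k$ by $\xi_k=O(\|\delta\|)$ and changing the value on $(z_k,z_{k+1})$ by $\theta_k=O(\|\delta\|)$. Then*
$$h(\delta)-h(0)=\sum_{k=0}^m\theta_k\int_{z_k}^{z_{k+1}}\big(y(x,T)-\bar y\big)\,dx+\sum_{k=1}^m\big(\gamma_k|\xi_k|+\gamma_k'\xi_k\big)+O(\|\delta\|^2),\tag{3}$$
*where*
$$\gamma_k'\pm\gamma_k=(v_k^--v_k^+)\Big(\frac{v_k^-+v_k^+}2-\bar y(z_k\pm)\Big).\tag{4}$$
*If all $\theta_k$ vanish, then the remainder vanishes for small $\delta$.*

*Any numbers $\gamma_k,\gamma_k'$ are realized by a target that jumps only at the fronts and at the midpoints between them. With further jumps, all integrals in (3) can also be made zero.*

*Proof.* If $\xi_k>0$, the value $v_k^+$ is replaced by $v_k^-$ on $(z_k,z_k+\xi_k)$, where $\bar y=\bar y(z_k+)$. This changes $h$ by $(\gamma_k'+\gamma_k)\xi_k$. For $\xi_k<0$ we obtain $(\gamma_k'-\gamma_k)\xi_k$ in the same way. Changing the values afterwards gives the first sum and the remainder.

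Equation (4) can be solved for the two traces of $\bar y$ at $z_k$. An additional constant piece in the middle of $(z_k,z_{k+1})$ adjusts the integral without changing the traces. □

The next lemma gives our lower bounds for test sets.

**Lemma 5.2.** *Let $\Pi:\mathbb R^n\to[0,\infty)$ vanish exactly on a line $\mathbb Rd^*$, and let $L$ be linear with $L(d^*)>0$. Suppose that for each $\eta>0$ some target has $h'(0;\cdot)=\Pi-\eta L$. Then every test set contains a positive multiple of $d^*$.*

*Proof.* For each $\eta$, the vector $d^*$ is a descent direction, so the test set contains some $d$ with $\Pi(d)<\eta L(d)$. Since the set is finite, one $d$ serves for a sequence $\eta\to0$. Thus $\Pi(d)=0<L(d)$. □

## 6. SHIFTS OF THE FRONTS

We return to $\mathcal C_N$. For $(A,B)\in\mathbb R^N\times\mathbb R^N$ define
$$\kappa=\sum_{i=1}^N(9A_i+B_i)-30A_1,\qquad \kappa^+=\max\{\kappa,0\}.\tag{5}$$

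**Theorem 6.1.** *There is a local diffeomorphism $\Phi:\delta\mapsto(A,B)$ at $0$, with $\Phi(0)=0$, such that the following holds. For small $\delta$, the profile $y^\delta(\cdot,T)$ has the same states as $y(\cdot,T)$. The middle front from $R_i$, $i\le N$, has the shift*
$$\tfrac34\varepsilon_i(A_i-B_i).\tag{6}$$
*The three fronts from $S_i$, $i<N$, have the shifts*
$$\tfrac35\varepsilon_i(A_{i+1}-2B_i),\qquad \tfrac32\varepsilon_i(A_{i+1}-B_i),\qquad 6\varepsilon_i\big(A_{i+1}-\tfrac12B_i\big).\tag{7}$$
*The two fronts from $Z$ have the shifts*
$$\zeta_0=\tfrac18(\kappa+30A_1)-\tfrac1{1208}\kappa^+,\qquad \zeta_1=3A_1+\tfrac{15}{151}\kappa^+.\tag{8}$$
*If $d_{2i-1}=d_{2i}=0$, then $(A,B)=D\Phi(0)d$ satisfies $B_i=-15A_i$.*

*Proof.* **The points $P_i$.** The chord from $-75$ to $175$ lies strictly below all nodes between these states, and $f_*$ is convex on $[75,305]$. Hence the Riemann problems at $t=0$ and at $M_i$ keep their structure for small $\delta$. Collisions of two fronts are transversal and persist.

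Consider the first pair of cells, and let $(x,t)$ be the perturbed point $P_1$. The adjacent regions with states $-75$ and $75$ touch the initial line at $0$ and $24$, and $f_*(\pm75)=0$. Continuity of the potential at $P_1$ gives
$$-75x=12(275+\delta_1+\delta_2)+75(x-24).$$
The point also lies on the front issued from the origin. Therefore
$$x=-10-\frac2{25}(\delta_1+\delta_2),\qquad \frac xt=-\frac{500+3\delta_1}{250+\delta_1}.\tag{9}$$
The last expression has derivative $-1/250$ at $\delta_1=0$, so $(\delta_1,\delta_2)\mapsto(x,t)$ is a local diffeomorphism. For $P_i$ the same formulas hold with $x-X_i$, $\varepsilon_i\delta_{2i-1}$ and $\varepsilon_i\delta_{2i}$.

From the points $P_i$ on, no state depends on $\delta$, and (2) applies. Let $a_i$ and $b_i$ be the shifts of the fronts of speed $0$ and $-1$ from $P_i$. They are linear coordinates for the displacement of $P_i$. The cells beyond $K_n$ are not perturbed, so $b_{N+1}=0$.

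**The points $Q_i$ and $R_i$.** By (2), the front of speed $3$ from $P_i$ has the shift $4a_i-3b_i$. The front of speed $-3$ from $Q_i$ then has the shift
$$\tfrac32b_{i+1}-\tfrac12(4a_i-3b_i)=\tfrac32(b_i+b_{i+1})-2a_i .$$
Consequently the fronts of speed $1$ and $5$ from $R_i$ have the shifts
$$\ell_i=2a_i-\tfrac12(b_i+b_{i+1}),\qquad r_i=6a_i-\tfrac52(b_i+b_{i+1}).\tag{10}$$
Define $\Phi$ by
$$A_i=\tfrac13\varepsilon_i\ell_i,\qquad B_i=-\varepsilon_ir_i .$$
From $b_i+b_{i+1}=3\ell_i-r_i$ we get
$$\varepsilon_ib_i-\varepsilon_{i+1}b_{i+1}=9A_i+B_i.\tag{11}$$
Since $b_{N+1}=0$, the vector $(A,B)$ determines all $b_i$, and then all $a_i$ by (10). Thus $\Phi$ is a local diffeomorphism. If $a_i=0$, then $r_i=5\ell_i$, which gives the last assertion of the theorem. The front of speed $4$ has the shift $(\ell_i+3r_i)/4$, which is (6).

**The points $S_i$.** The incoming fronts have speeds $5$ and $1$ and shifts $r_i$ and $\ell_{i+1}$. An outgoing front of speed $s$ therefore has the shift
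$$\frac{(s-1)r_i-(s-5)\ell_{i+1}}4=\frac{\varepsilon_i}4\big(3(s-5)A_{i+1}-(s-1)B_i\big).$$
For $s=29/5,\ 7,\ 13$ this is (7).

**The points $V$ and $Z$.** Summing (11) gives $\kappa=b_1-10\ell_1$. The front from $V$ has the shift $b_1/18$. So the three fronts that approach $Z$ have speeds $5,\ 25/9,\ 1$ and shifts $0,\ b_1/18,\ \ell_1$. The lines of the first two meet at time $19.5+b_1/40$, and those of the last two at time $19.5+(18\ell_1-b_1)/32$. The first time is at most the second exactly when $\kappa\le0$.

*Case $\kappa\le0$.* The first two fronts produce $-495|{-15}$, with speed $0$ and shift $5b_1/40=b_1/8$. The front $-15|{-11}$ continues with the shift $\ell_1$.

*Case $\kappa>0$.* The last two fronts merge into $-1095|{-11}$. This is a single front, because its chord lies strictly below all intermediate nodes. It has speed $751/271$ and shift $(15b_1+\ell_1)/271$. The front of speed $5$ reaches it at time $19.5+\Delta t$, where $\Delta t=(15b_1+\ell_1)/604$. The outgoing fronts $-495|{-15}|{-11}$ have the shifts
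$$5\Delta t=\frac{b_1}8-\frac{\kappa}{1208},\qquad 4\Delta t=\ell_1+\frac{15}{151}\kappa .$$

In both cases we obtain (8). □

## 7. BALANCED PATHS

A *word* is a sequence $w=(\Lambda_1,\dots,\Lambda_{N-1})$ whose letters are among the four sets $\{\frac12\}$, $\{1\}$, $\{2\}$, $\{\frac12,2\}$. A *path* for $w$ is a sequence $G_1,\dots,G_N$ with $G_1=1$ and $G_{i+1}/G_i\in\Lambda_i$. It is *balanced* if $\sum_iG_i=3$.

A word is *padded* if it consists of $N_0\ge2$ arbitrary letters, then $6N_0$ letters $\{\frac12\}$, and then one letter $\{1\}$. In this case $N=7N_0+2$, and every path satisfies
$$\sum_{i=1}^NG_i=\sum_{i=1}^{N_0}G_i+2G_{N_0+1}\in2^{-N_0}\mathbb Z.\tag{12}$$

**Lemma 7.1.** *It is NP-hard to decide whether a padded word has a balanced path.*

*Proof.* The following problem is NP-complete ([11]; [6, Problem LO4], without negations). Given $\mu$ three-element subsets of $\{1,\dots,\nu\}$, is there a set that meets each of them in exactly one element? We may assume that each element occurs in some triple.

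Consider sequences with $Y_0=1$ and $Y_j/Y_{j-1}\in\{\frac12,2\}$ for $1\le j\le2\nu$, and the $\nu+\mu$ equations
$$Y_{2j}=1\quad(1\le j\le\nu),\qquad \sum_{j\in C}Y_{2j-1}=3\quad(C\text{ a given triple}).$$
The first group forces $Y_{2j-1}\in\{\frac12,2\}$ and allows all such choices. The second group then says that the value $2$ occurs exactly once in each triple. So the system is solvable exactly for the yes-instances.

We combine the equations by the usual digit packing. Multiply the $l$-th equation by $D^l$, where $D=16^{\nu+1}$ and $1\le l\le\nu+\mu$, and add. This gives one equation
$$\sum_{j=1}^{2\nu}c_jY_j=c\tag{13}$$
with integers $c_j,c\ge2$ of polynomial length. For any sequence $Y$, each residual of the system, multiplied by $4^\nu$, is an integer of modulus at most $3\cdot16^\nu<D$. If (13) holds, the first nonzero one among these integers would be divisible by $D$. Hence (13) is equivalent to the system.

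For each integer $g\ge1$ there is a *block* of sum $g$: a sequence of length $O(1+\log g)$ that starts and ends with $1$ and has consecutive ratios in $\{\frac12,1,2\}$. For $g\le3$ take $g$ ones. For $g\ge4$, double all entries of the block of sum $\lfloor g/2\rfloor-1$ and put a $1$ at each end. If $g$ is odd, append another $1$.

Let $k=\lceil\log_2c\rceil$. The number $1-(c-1)2^{-k}$ is a sum of distinct powers $2^{-l}$ with $1\le l\le k$. In the sequence $1,\frac12,\dots,2^{-k}$, repeat each of these powers once. The resulting sequence has sum $3-c\,2^{-k}$, and its ratios form the first letters of our word.

For $j=1,\dots,2\nu$, append the letter $\{\frac12,2\}$, followed by the ratios of a block of sum $c_j$. For the last block use $c_{2\nu}-1$ instead. Then pad the word.

Paths correspond to the sequences $Y$, with the $j$-th block multiplied by $2^{-k}Y_j$. By (12) the padding adds $2^{-k}Y_{2\nu}$ to the sum. Thus
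$$\sum_iG_i=3+2^{-k}\Big(\sum_jc_jY_j-c\Big),$$
and a path is balanced exactly when (13) holds. The construction takes polynomial time. □

Next we attach a penalty to each letter. For $\Lambda=\{\lambda\}$ let $\pi_\Lambda(s,s')=|s'-\lambda s|$. For $\Lambda=\{\frac12,2\}$ put $p=2s-s'$, $q=2s'-s$, and
$$\pi_\Lambda(s,s')=\big(|p|+|q|-|p-q|\big)+\big(|p|-p\big)+\big(|q|-q\big).$$
The three brackets are nonnegative. If $p,q\ge0$, the first equals $2\min\{p,q\}$. Otherwise one of the other two equals $2|p|$ or $2|q|$. So for all four letters
$$\pi_\Lambda(s,s')\ge\min_{\lambda\in\Lambda}|s'-\lambda s|,\qquad \pi_\Lambda(s,\lambda s)=0\quad(s\ge0,\ \lambda\in\Lambda).\tag{14}$$
With $\kappa$ from (5), define the following functions of $(A,B)$:
$$\Pi_w=2\sum_{i=1}^N|A_i-B_i|+\sum_{i=1}^{N-1}\pi_{\Lambda_i}(B_i,A_{i+1}),\qquad F_w=\Pi_w+\frac{|\kappa|}{10}-\frac{A_N}2 .$$

**Lemma 7.2.** *Let $w$ be padded.*

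*(a) If $w$ has a balanced path, then $F_w$ takes a negative value.*

*(b) Otherwise $F_w(A,B)>0$ for all $(A,B)\ne0$.*

*(c) In either case, $F_w(A,B)>0$ if $(A,B)\neq0$ and $B_i=-15A_i$ for some $i$.*

*Proof.* For a balanced path take $A=B=G$. Then $\Pi_w=\kappa=0$ and $F_w=-G_N/2$. This proves (a).

Now let $(A,B)$ be arbitrary and put $E=\Pi_w+|\kappa|/10$. By (14) there are $\lambda_i\in\Lambda_i$ such that the errors $\sigma_i=A_{i+1}-\lambda_iA_i$ satisfy $\sum_i|\sigma_i|\le E$. Let $G$ be the path with these ratios. For $l\le i$ we have
$$A_i=\frac{G_i}{G_l}A_l+\sum_{l\le j<i}\frac{G_i}{G_{j+1}}\sigma_j.\tag{15}$$
Since $w$ is padded,
$$G_i/G_j\le2^{N_0}\quad(j\le i),\qquad G_N\le2^{-5N_0},\qquad G_N\le G_j\quad\text{for all }j.$$

For (b), note that (5) gives $|\sum_iA_i-3A_1|\le E$. Summing (15) with $l=1$, we obtain
$$|A_1|\,\Big|\sum_iG_i-3\Big|\le E+N2^{N_0}E\le2N2^{N_0}E.$$
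The path is not balanced, so (12) yields $|A_1|\le2N4^{N_0}E$. Using (15) again,
$$|A_N|\le\big(2N8^{-N_0}+1\big)E\le\tfrac32E,$$
because $N=7N_0+2$ and $N_0\ge2$. Hence $F_w\ge E/4$.

For (c), we have $|A_i|=|A_i-B_i|/16\le E/32$. Applying (15) between the indices $i$ and $N$ gives $|A_N|\le\frac{33}{32}E$. Again $F_w\ge E/4$.

In both cases $E=0$ forces $A=B$, all $\sigma_j=0$, and the vanishing of one component of $A$. It therefore forces $(A,B)=0$. □

## 8. PROOF OF THEOREM 3.3

Regularity was shown in Section 4. By Lemma 5.1 and Theorem 6.1, for every target and small $\delta$ we have the exact identity
$$h(\delta)-h(0)=F(\Phi(\delta)),\qquad F=\sum_{k=1}^{4N-1}\big(\gamma_k|\xi_k|+\gamma_k'\xi_k\big),\tag{16}$$
where the $\xi_k$ are the functions (6)–(8) of $(A,B)$. The function $F$ is Lipschitz and positively homogeneous. Hence
$$h'(0;d)=F(D\Phi(0)d).$$
Since $\Phi$ is a local diffeomorphism, stationarity and local minimality are both equivalent to $F\ge0$.

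**Realizing the penalties.** By (7), $B_i$ and $A_{i+1}$ are linear combinations of two shifts from $S_i$. The two remaining coordinates $A_1$ and $B_N$ are then obtained from (6). Thus each coordinate is a linear combination of at most three neighbouring shifts.

Every absolute value in $\Pi_w$ is a multiple of some $|\xi_k|$; here we use $|p-q|=3|s'-s|$. By (8),
$$|\kappa|=2\kappa^+-\kappa=\tfrac{302}{15}(\zeta_1-3A_1)-\kappa$$
is a linear combination of the shifts. So $F_w$ and $\Pi_w-\eta A_1$ have the form of $F$ in (16), and Lemma 5.1 provides targets for them.

For $F_w$, each shift occurs in a bounded number of terms, with rational coefficients from a fixed finite list. The states $v_k^\pm$ also come from a fixed finite list. By (4), the values of the target lie in a finite set independent of $N$ and $w$. The fronts listed in Section 4 and their midpoints lie in $\frac1{20}\mathbb Z$. The target can be computed from $w$ in polynomial time.

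**Proof of (i).** There are $3^{N-1}$ words whose letters are all singletons. Each has exactly one path $G$, and $\Pi_w$ vanishes exactly on the line $\mathbb R(G,G)$. These lines are distinct. Lemma 5.2, applied to $(\Pi_w-\eta A_1)\circ D\Phi(0)$, gives the lower bound.

For the upper bound, take the $4N-3$ linear forms in (6) and (7), the form $\kappa$, and the two linear branches of each of $\zeta_0$ and $\zeta_1$. Their kernels divide $\mathbb R^n$ into pointed polyhedral cones, and every $F$ is linear on each cone. The extreme rays, pulled back by $D\Phi(0)$, therefore give a test set. Their number is at most $2\binom{2n+2}{n-1}\le4^{n+1}$.

**Proof of (ii) and (iii).** A choice of weak signs for $\kappa$ and all $\xi_k$ defines a rational polyhedral cone on which $F$ is linear. Linear programming decides in polynomial time whether $F$ takes a negative value there. Such a choice thus serves as a certificate of non-stationarity, and the problem is in coNP.

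For a padded word $w$, take the target with $F=F_w$. By Lemma 7.2(a) and (b), $u_*$ is stationary exactly when $w$ has no balanced path. Lemma 7.1 gives coNP-hardness. The first two properties in (iii) were checked above. The third follows from Lemma 7.2(c) and the last assertion of Theorem 6.1. □

## 9. PROOF OF THEOREM 3.4

### 9.1. Stability of the terminal profile

For convex $f$, a downward jump is a single front, and no upward front has a breakpoint strictly between its states. By (R1), the Riemann problems at $t=0$ keep their structure for small $\delta$.

No collision has outer states $v<p<v'$ with a breakpoint $p$. Otherwise the incoming fronts would include two adjacent upward fronts with the common state $p$, and these diverge. Hence every collision emits at most one front.

We go through the finitely many collisions that can influence $[x_1,x_2]$ in order of time. If two fronts $v|v'|v''$ collide, monotonicity of chord slopes gives $v>v''$. One front leaves, and the perturbed fronts behave in the same way at distance $O(\|\delta\|)$.

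If more fronts collide, (R3) gives a breakpoint $p$ with $v>p>v'$ for the outer states. The perturbed fronts form a cluster of width $O(\|\delta\|)$, across which the solution passes from above $p$ to below $p$. This happens in one of two ways.

- Two adjacent downward fronts have the common state $p$. These approach each other.
- One front jumps across $p$. It approaches each of its neighbours, because the far state of its left neighbour is at least $p$ and that of its right neighbour is at most $p$.

By (R1), each state either equals $p$ or stays a fixed distance from $p$. So in both cases the relative speed is bounded below independently of $\delta$. While the cluster has more than one front, a collision therefore reduces their number within time $O(\|\delta\|)$. In the end a single front between the two outer regions remains.

By (R2), the same regions meet $[x_1,x_2]$ at time $T$ for all small $\delta$, and Lemma 5.1 applies.

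### 9.2. The shifts

Each of these regions reaches back to $t=0$. Its *base* is either an interval on which $u_0$ is constant or a jump point of $u_0$. The bases are ordered in the same way as the regions. Put
$$W(x)=\int_0^x\sum_j\delta_j\chi_{K_j}.$$
On a region with state $v^\delta$ and a base point $x_0$, the potential is
$$U^\delta(x,t)=U(x_0,0)+W(x_0)+v^\delta(x-x_0)-f(v^\delta)t.\tag{17}$$

Let $(x,T)$ lie in the closure of the unperturbed region, whose state is $v$. If the base is a controlled cell $K_j$, define the *foot* of $x$ as $x-f'(v)T$. It lies in $\overline{K_j}$, since the left boundary of the region has speed at least $f'(v)$ and the right boundary has speed at most $f'(v)$. For any other region, define the foot as a fixed base point $x_0$. In both cases, the perturbation changes the affine function (17) at $(x,T)$ by the value of $W$ at the foot.

Let $\alpha_k$ and $\beta_k$ be the feet of $z_k$ from the left and from the right. Then $\alpha_1\le\beta_1\le\alpha_2\le\beta_2\le\cdots$. Continuity of $U^\delta$ gives
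$$\xi_k=\frac{\omega_k(\delta)}{v_k^--v_k^+}+O(\|\delta\|^2),\qquad \omega_k(\delta)=\sum_j\delta_j\,\big|K_j\cap[\alpha_k,\beta_k]\big|.$$
Each $\theta_k$ is $0$ or some $\delta_j$. By (3), $h'(0;\cdot)$ exists and is linear on each cone cut out by the hyperplanes $d_j=0$ and $\omega_k(d)=0$. These cones are pointed and do not depend on the target, so their extreme rays form a test set.

### 9.3. Counting the extreme rays

Let $d$ span an extreme ray, with support $j_1<\dots<j_r$. Restrict the forms $\omega_k$ that vanish at $d$ to the vectors with this support. They have rank $r-1$.

Each nonzero restricted form involves at least two indices of the support, and these are consecutive in the support. For each involved index except the last, the interval $(\alpha_k,\beta_k)$ contains the right endpoint of the corresponding cell. There are only $r-1$ such endpoints, and the intervals $(\alpha_k,\beta_k)$ are disjoint. Hence there are exactly $r-1$ nonzero restricted forms, and the $s$-th involves only $j_s$ and $j_{s+1}$.

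The interval of the $s$-th form is the one that contains the right endpoint of $K_{j_s}$, so it is determined by $j_s$. If $s+1<r$, then $K_{j_{s+1}}$ also meets a later interval, so it is the last cell met by the present one. Thus $j_1$ and $j_r$ determine the support, and the $r-1$ equations then determine the line $\mathbb Rd$. There are at most $n(n+1)/2$ such lines, hence at most $n(n+1)$ rays. Sharpness is shown in Section 10.1.

Finally, let the data be rational with finitely many jumps. The number of initial fronts is polynomial, and it drops at each collision. Every collision point is an intersection of planes (17), so its coordinates have polynomial length. For each pair $j_1\le j_r$, the rule above produces at most one candidate line, spanned by a vector whose entries are products of at most $n$ ratios of coefficients of the $\omega_k$. Evaluating $h'(0;\cdot)$ in both directions on each line decides stationarity in polynomial time. □

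## 10. EXAMPLES

### 10.1. Application to Burgers' equation

Let $f$ interpolate $u^2/2$ at $0,1,\dots,n+2$, and extend it linearly. Let $u_0=n+\frac32-j$ on $K_j=(j-1,j)$, with $u_0=n+\frac32$ for $x<0$ and $u_0=\frac12$ for $x>n$. Take $T=\frac12$ and $[x_1,x_2]=[-1,n+2]$.

The $n+1$ shocks first meet at $t=1$, so the configuration is regular. We number them $k=0,\dots,n$. Their first-order shifts are
$$\omega_k(d)=\tfrac14(d_k+d_{k+1}),\qquad d_0=d_{n+1}=0.$$
The only linear relation between these forms is $\sum_k(-1)^k\omega_k=0$. Hence, for $k<l$, the function $\sum_{i\ne k,l}|\omega_i|$ vanishes exactly on a line, and neither $\omega_k$ nor $\omega_l$ vanishes identically on it. Different pairs give different lines.

By Lemma 5.1, both functions $\sum_{i\ne k,l}|\omega_i|\mp\eta\,\omega_k$ occur as $h'(0;\cdot)$. By Lemma 5.2, every test set has at least $2\binom{n+1}2=n(n+1)$ elements. This completes the proof of Theorem 3.4.

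### 10.2. An instance with four controls

In $\mathcal C_2$, take the one-letter word $w=(\{2\})$ and the target with $F=F_w$. Linearizing (9) gives
$$a_i=-\tfrac2{25}\varepsilon_i(d_{2i-1}+d_{2i}),\qquad b_i=\tfrac12a_i-\tfrac1{100}\varepsilon_id_{2i-1}.$$
For $d=50\,(-56,55,-32,30)$ we find $a=(4,-8)$, $b=(30,-20)$ and $A=B=(1,2)$. Hence $h'(0;d)=-1$.

For a coordinate direction, $B_i=-15A_i$ holds for $i=1$ or $i=2$. Either relation gives $|A_2|\le\Pi_w$, and so $F_w\ge\Pi_w/2>0$. The objective thus increases to first order along all eight coordinate half-axes, although $u_*$ is not stationary.

## 11. SUMMARY

For step controls and step targets, the optimality test by one-sided derivatives extends to regular configurations with convex flux. It then needs exactly $n(n+1)$ directions in the worst case. For one fixed non-convex flux it needs exponentially many directions, and unless P = NP no algorithm decides stationarity or local optimality in polynomial time. We leave open whether hardness persists for continuous targets, for a flux with only one change of convexity, or when no initial values are prescribed.
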